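# Multicalibration at Every Resolution without Loss Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretization-free predictor is trained once and rounded later, to as many levels as each user wants. Jin, Ding, Ngo and Wu showed that any such rounding of their tree-ensemble predictor has multicalibration error at most $\sqrt{\epsilon_{loss}+\epsilon_{round}}$. Here $\epsilon_{round}$ is the loss caused by rounding, and $\epsilon_{loss}$ is *assumed* to be small. Learners with unconditional optimal guarantees have since been found, but each targets one resolution chosen before training.

We give a polynomial-time learner whose single deterministic output satisfies the same inequality on every distribution. With $n$ samples and $k$ groups, $\epsilon_{loss}$ is replaced by $\tilde O((\min\{m,n^{1/3}\}+\log k)/n)$, simultaneously for all $m$ and all roundings to $m$ levels. For $k\ge\min\{m,n^{1/3}\}$ this is optimal up to logarithmic factors, even among learners that know $m$. We also show that the best attainable value of $\epsilon_{loss}$ itself is $\tilde\Theta((k/n)^{2/3})$ for $\log_2 n\le k\le n$, so no analysis through that assumption can match our bound.

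## 1 Introduction

A risk score often serves many users. One compares it with a threshold, another reports deciles, and a third uses its exact value. Multicalibration (Hébert-Johnson et al., 2018) asks that a score be unbiased on each of its level sets within each group of a family $\mathcal G$. Ideally one score would give every user the best guarantee possible at that user's resolution.

Jin et al. (2025) pursue this goal by fitting an ensemble of depth-two trees to the output of a base predictor and the group indicators. Their main result (Theorem 4.6) says that every monotone discretization $d$ of the fitted predictor $f$ satisfies
$$\mathrm{MC}(d\circ f)\le\sqrt{\epsilon_{loss}+\epsilon_{round}},\tag{1}$$
where $\epsilon_{loss}$ is the loss that a second fit would save. They assume that this term is small, and give an example in which it is a constant. Under this assumption and a weak-learning condition, they reach error $\alpha$ with about $\alpha^{-4}$ samples.

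The best unconditional guarantees for deterministic predictors are due to Noarov and Roth (2026). They attain the optimal error $\tilde O(n^{-1/3})$ at full resolution. Trained instead for a fixed number $m$ of bins, their method attains binned error $\tilde O(\sqrt{m/n})$. These are different predictors, and they need different grids. The first uses about $n^{1/3}$ fixed values, which forces error about $n^{-1/3}$ even with two bins (Proposition 5.2). Error $n^{-1/2}$ with two bins needs a grid of $\sqrt n$ values, on which the usual bound at full resolution is only $n^{-1/4}$.

**Our results and contributions.** We show that the resolution need not be chosen. Throughout, $k=|\mathcal G|$, $\delta$ is the failure probability, and $\tilde O$ hides powers of $\log(n/\delta)$.

- **An unconditional form of (1).** We learn in polynomial time one deterministic predictor that satisfies (1) for all $m$ and all $m$-level discretizations, with $\epsilon_{loss}$ replaced by
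$$\epsilon_m=\tilde O\Big(\frac{\min\{m,n^{1/3}\}+\log k}{n}\Big).$$
Its binned error is at most $\sqrt{\epsilon_m}$ for every choice of $m$ bins. Both bounds shrink with the square root of the group's mass (Theorem 4.8). To our knowledge, no earlier multicalibration learner, even a randomized one, was known to attain both the $n^{-1/2}$ and the $n^{-1/3}$ end of this range.

- **Optimality at each resolution.** When $k\ge\min\{m,n^{1/3}\}$, a learner that is told $m$ can improve $\epsilon_m$ only by logarithmic factors (Theorem 5.1).

- **The cost of loss saturation.** The minimax value of $\epsilon_{loss}$ is $\tilde\Theta((k/n)^{2/3})$ (Theorem 5.3). So the worst-case bound in (1) is polynomial in $k$ for every learner, whereas ours is logarithmic.

## 2 Related works

**Multicalibration.** Collina et al. (2026a) showed that error $\alpha$ takes $\tilde\Theta(\alpha^{-3})$ samples, with a randomized predictor for the upper bound. Noarov and Roth (2026) made the predictor deterministic and handled arbitrary finite families of tests. Okoroafor (2026a) studied the problem with an ERM oracle. In online forecasting, control of bias on intervals underlies the downstream regret bounds of Roth and Shi (2024). Rivkin et al. (2026) obtain $\tilde O(\sqrt{mT})$ swap regret for all agents with $m$ actions.

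**Algorithms for multicalibration.** Our algorithm uses several known components.

- Confidence intervals for repeated contexts, and one random seed per block of a sorted domain, come from Noarov and Roth (2026).
- Splitting a dyadic cell of width $w$ after about $w^{-2}$ visits comes from Huang et al. (2026).
- Predicting at a zero of a weighted sum of tests is defensive forecasting. Vovk (2007) applies it to experts that see the forecast. Our weight update has the product form of Cesa-Bianchi et al. (2007), and our prior is the switching prior of Herbster and Warmuth (1998).
- Randomized rounding of a continuous forecast appears in Kakade and Foster (2004). Fishelson et al. (2025) exploit its second-order cost.

Remark 4.10 describes what is new in the analysis.

**Multicalibration and loss minimization.** Błasiok et al. (2023) showed that loss minimizers over most sizes of neural network are multicalibrated. Haimovich et al. (2026) and Globus-Harris and Livni Navon (2026) avoid the saturation assumption by refitting repeatedly, without reaching minimax rates. The quantity $\epsilon_{loss}$ is a swap regret for squared loss. The exponent $2/3$ is known for swap guarantees against bounded linear classes (Luo et al., 2025) and finite classes (Okoroafor, 2026b). Theorem 5.3 treats deterministic predictors and unbounded coefficients, with matching dependence on $k$.

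## 3 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$, let $f_0:\mathcal X\to[0,1]$ be a base predictor, and let $\mathcal G=\{g_1,\dots,g_k\}$ be binary groups. We write $P$ for the law of $x$ and $P(g)=\Pr[g(x)=1]$. The squared loss is $\ell(f)=\mathbb E(f(x)-y)^2$. A learner may use randomness, but a predictor is always a deterministic map into $[0,1]$.

**Definition 3.1 (Multicalibration error).** For $f$ with finite range,
$$\mathrm{err}_g(f)=\sum_v\big|\mathbb E[g(x)\mathbb I\{f(x)=v\}(y-v)]\big|,\qquad \mathrm{MC}(f)=\max_{g\in\mathcal G}\mathrm{err}_g(f).$$

**Definition 3.2 (Error at resolution $m$).** An *$m$-discretization* is a nondecreasing map $d:[0,1]\to[0,1]$ with at most $m$ values. Put $\epsilon_{round}(d)=\ell(d\circ f)-\ell(f)$ and
$$\Delta_m(f)=\sup_d\big\{\mathrm{MC}(d\circ f)^2-\epsilon_{round}(d)\big\}.$$
This is the smallest number that can replace $\epsilon_{loss}$ in (1) at resolution $m$. The *binned error* is
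$$B_m(f)=\max_{g\in\mathcal G}\ \sup_{I_1,\dots,I_m}\ \sum_j\big|\mathbb E[g(x)\mathbb I\{f(x)\in I_j\}(y-f(x))]\big|,$$
where the supremum is over partitions of $[0,1]$ into at most $m$ intervals.

**Definition 3.3 (Saturation gap).** For $f$ with finite range, $\epsilon_{loss}(f)=\ell(f)-\inf_u\ell(u)$. The infimum is over functions $u$ that are affine in $g_1,\dots,g_k$ on each level set of $f$.

By Lemma 4.3 of Jin et al., these are exactly the functions obtained by adding their tree ensembles to $f$.

Our predictors depend on $x$ only through the number $f_0(x)+\sum_{i=1}^k2^ig_i(x)$, which determines $f_0(x)$ and every $g_i(x)$. In the upper bounds we replace $x$ by this number, so that $\mathcal X\subseteq\mathbb R$. We then write $\mu(x)=\mathbb E[y\mid x]$.

Fix $n\ge2$ and $\delta\in(0,1/2)$, and set
$$L=\log(10n^2/\delta),\qquad h=\lfloor\log_2(2\sqrt n)\rfloor,\qquad \Gamma=2^{-h}\mathbb Z\cap[0,1].$$
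Dyadic intervals are closed subintervals of $[0,1]$. Running times count arithmetic operations.

## 4 An Algorithm for Multicalibration at Every Resolution

A *test* is a function $a:\mathcal X\times\Gamma\to[-1,1]$. We read it as a proposal to move the prediction $v$ to $v+a(x,v)$. The algorithm makes one pass over the data and predicts so that the weighted proposals cancel. It has no resolution parameter. Its outputs lie in a small subset of $\Gamma$ selected by the data.

**Algorithm 1.** The input is two independent samples $S_0$ and $S_1=((x_t,y_t))_{t\le n}$, each of size $n$. It also takes a finite indexed family of tests with a positive prior $\pi$. The tests and the prior may depend on $S_0$.

1. **Blocks.** Cut $\mathbb R$ into *blocks*: the distinct contexts in $S_0$, and the open intervals that remain. Let $N_b$ be the number of examples of $S_0$ in block $b$.

2. **Windows.** If $N_b\le L$, the *window* of $b$ is $[0,1]$. Otherwise let $w$ be the smallest power of two with $w\ge\sqrt{L/N_b}$. The window is then the union of a dyadic interval of length $w$ containing the mean label in $b$ and its at most two neighbors of that length. Write $W(x)$ for the window of the block of $x$ and $\rho(x)$ for its length. Let $\bar a(x,v)$ be $a(x,v)$ clipped to $[-\rho(x),\rho(x)]$.

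3. **Cells.** Starting from $[0,1]$, bisect every dyadic interval that strictly contains one of the dyadic intervals used in Step 2. Call the resulting intervals *cells*. Every window is a union of cells. Set $\omega_1=\pi$.

4. **One pass.** For $t=1,\dots,n$:
   - The *rounding* of $z\in[0,1]$ is the random endpoint $V$ of a current cell containing $z$, distributed so that $\mathbb EV=z$. Put
   $$a_t(x,z)=\mathbb E\,\bar a(x,V),\qquad F_t(x,z)=\sum_a\omega_t(a)\,a_t(x,z).$$
   - Let $z_t(x)$ be the least $z\in W(x)$ with $F_t(x,z)\le0$, or $\max W(x)$ if there is none. Let $V_t(x)$ be its rounding. Let $J_t(x)$ be the leftmost cell inside $W(x)$ that contains $z_t(x)$.
   - With $\xi_t(a)=a_t(x_t,z_t(x_t))\,(y_t-z_t(x_t))$, set $\omega_{t+1}(a)=\omega_t(a)(1+\xi_t(a)/8)$.
   - Record a visit to $J=J_t(x_t)$. If $J$ now has $|J|^{-2}$ visits, replace it by its two halves, each with no visits.

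5. **Output.** For each block $b$, independently draw $t_b\in[n]$ and $U_b\in[0,1)$ uniformly. For $x\in b$ with $J_{t_b}(x)=[v,v']$, set $f(x)=v'$ if $U_b<(z_{t_b}(x)-v)/(v'-v)$, and $f(x)=v$ otherwise.

The following lemmas show that no test lowers the loss of $f$ by much more than its description length divided by $n$. Their proofs are in Appendix A.

**Lemma 4.1 (Windows).** With probability at least $1-\delta/5$, we have $\mu(x)\in W(x)$ for all $x$, and every block $b$ has window length $\rho_b$ satisfying $nP(b)\rho_b^2\le76L$.

**Lemma 4.2 (Few cells).** Every cell has its endpoints in $\Gamma$. At most $13n^{1/3}$ intervals are ever cells, and $f$ takes at most $8n^{1/3}$ values.

The proof counts bisections at each length. So few values would normally cost about $n^{-2/3}$ in squared loss against every test. We charge a test for rounding only in certain cells.

**Definition 4.3 (Critical intervals).** A dyadic interval $[v,v']$ of length $w\ge2^{-h}$ is *quiet* for $a$ if, for every $x$, one of the following holds:

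- $a(x,v)=a(x,v')$;
- $|a(x,v)-a(x,v')|\le w$ and $\min\{|a(x,v)|,|a(x,v')|\}\ge2w$.

Otherwise it is *critical*. Let $\kappa(a)$ be the smaller of $13n^{1/3}$ and the number of critical intervals.

**Lemma 4.4 (Rounding).** Fix $t,x,a$, and write $z=z_t(x)$, $V=V_t(x)$ and $J=J_t(x)$. Then
$$2\,\mathbb E_V[\bar a(x,V)(\mu(x)-V)]\le 2a_t(x,z)(\mu(x)-z)+\tfrac14\mathbb E_V\bar a(x,V)^2+4|J|^2\,\mathbb I\{J\text{ is critical for }a\}.$$

The proof bounds the covariance between the test and the rounded value.

**Lemma 4.5 (Saturation against tests).** Let $\Lambda_a=\log\frac5{\delta\pi(a)}$. With probability at least $1-\delta$, every test satisfies
$$\ell(f)-\ell\big(f+a(\cdot,f)\big)\le O\Big(\frac{L\Lambda_a+\kappa(a)}n\Big),$$
where the implied constant is absolute.

The proof uses the negative quadratic term in the loss difference to absorb the errors from sampling, rounding and fixing the seeds.

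We now choose the tests. They represent ensembles of depth-two trees that split on one group.

**Definition 4.6 (Patches).** An *$m$-patch* of $f$ is specified by a group $g$, a bit $\sigma\in\{0,1\}$, a partition of $[0,1]$ into at most $m$ intervals $I_j$, and reals $c_{j,0},c_{j,1}$. It equals $(1-\sigma)f(x)+c_{j,g(x)}$ when $f(x)\in I_j$.

A *patch test* is $a(x,v)=c_{g(x)}(v)-\sigma v$. The maps $c_0,c_1$ are defined on $\Gamma$. They take values in $\Gamma\cup(-\Gamma)$ if $\sigma=0$, and in $\Gamma$ if $\sigma=1$. We call $(c_0(v),c_1(v))$ the *state* at $v$. A *switch* is a change of state between consecutive points of $\Gamma$.

Our prior gives mass $1/2$ to the test $f_0(x)-v$. With the other half it draws $g$, $\sigma$ and the state at $0$ uniformly. At each later point of $\Gamma$, it redraws the state uniformly with probability $1/|\Gamma|$ and otherwise keeps it.

**Lemma 4.7 (Patch tests).** A patch test with fewer than $m$ switches has $\Lambda_a=O(m\log n+\log(k/\delta))$ and $\kappa(a)=O(m\log n)$. With this prior, running Algorithm 1 and evaluating $f$ take time polynomial in $n$ and $k$.

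**Theorem 4.8 (Algorithm 1 is multicalibrated at every resolution).** There is an absolute constant $C$ such that the following holds for all $\mathcal D$, $f_0$ and $\mathcal G$. Let $f$ be the output of Algorithm 1 with the prior above, and put
$$\epsilon_m=C\,L\cdot\frac{\min\{m,n^{1/3}\}\log n+\log(k/\delta)}n .$$
With probability at least $1-\delta$, simultaneously for all $m\ge1$ and $g\in\mathcal G$:

**(a)** Every $m$-patch of $f$ has loss at least $\ell(f)-\epsilon_m$.

**(b)** Every $m$-discretization $d$ satisfies $\mathrm{err}_g(d\circ f)\le\sqrt{P(g)(\epsilon_m+\epsilon_{round}(d))}$. In particular,
$$\mathrm{MC}(d\circ f)\le\sqrt{\epsilon_m+\epsilon_{round}(d)}.$$

**(c)** Every partition of $[0,1]$ into at most $m$ intervals satisfies
$$\sum_j\big|\mathbb E[g(x)\mathbb I\{f(x)\in I_j\}(y-f(x))]\big|\le\sqrt{P(g)\,\epsilon_m}.$$
In particular, $B_m(f)\le\sqrt{\epsilon_m}$ and $\mathrm{MC}(f)=\tilde O\big(n^{-1/3}+\sqrt{\log k/n}\big)$.

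**(d)** $\ell(f)\le\ell(f_0)+C(n^{-2/3}+L^2/n)$.

*Proof.* We work on the event of Lemma 4.5.

(a) Take an $m$-patch. Merge each interval that contains no value of $f$ into a neighbor. By Lemma 4.2, this leaves $m'\le\min\{m,8n^{1/3}\}$ intervals.

On each event $\{f\in I_j,\ g=i\}$, the best constant is the conditional mean of $y-(1-\sigma)f$. It lies in $[-1,1]$ if $\sigma=0$, and in $[0,1]$ if $\sigma=1$. Moving a constant away from the mean raises the conditional loss by the squared distance moved. So rounding the best constants to the allowed grid values costs at most $2^{-2h}\le1/n$ in total.

The result is $f+a(\cdot,f)$ for a patch test with fewer than $m'$ switches. Lemmas 4.5 and 4.7 now give (a).

(b) Let $d$ take the value $d_j$ on its level set $I_j$. Put
$$p_j=\Pr[g=1,\ f\in I_j],\qquad e_j=\mathbb E[g\,\mathbb I\{f\in I_j\}(y-d_j)],$$
and read $0/0$ as $0$. The patch with $\sigma=1$, $c_{j,0}=d_j$ and $c_{j,1}=d_j+e_j/p_j$ has loss $\ell(d\circ f)-\sum_je_j^2/p_j$. By (a), $\sum_je_j^2/p_j\le\epsilon_m+\epsilon_{round}(d)$. By Cauchy–Schwarz,
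$$\Big(\sum_j|e_j|\Big)^2\le P(g)\sum_j e_j^2/p_j\le P(g)\big(\epsilon_m+\epsilon_{round}(d)\big).$$

(c) Now let $e_j=\mathbb E[g\,\mathbb I\{f\in I_j\}(y-f)]$. The patch with $\sigma=0$, $c_{j,0}=0$ and $c_{j,1}=e_j/p_j$ has loss $\ell(f)-\sum_je_j^2/p_j$. Conclude as in (b). For $\mathrm{MC}(f)$, give each value of $f$ its own interval.

(d) Apply Lemma 4.5 to the test $f_0(x)-v$. It has $\Lambda_a\le L$ and $\kappa(a)\le13n^{1/3}$. ∎

**Corollary 4.9.** On the same event:

(i) We have $\epsilon_m\le\alpha^2$ once $n$ exceeds $\tilde O(\alpha^{-2}(\min\{m,1/\alpha\}+\log k))$.

(ii) Suppose $n_g=nP(g)\ge1$. Let $d$ round to the midpoints of $m=\lceil n_g^{1/3}\rceil$ equal intervals. Then the calibration error conditional on $g$ is
$$\mathrm{err}_g(d\circ f)/P(g)=\tilde O\big(n_g^{-1/3}+\sqrt{\log k/n_g}\big).$$

*Proof.* Part (i) follows from the formula for $\epsilon_m$. For (ii), Theorem 4.8(c) and the triangle inequality give the bound $\sqrt{\epsilon_m/P(g)}+1/(2m)$. ∎

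Each group can thus pick a resolution after training and obtain a rate governed by its own sample size. A bound of $n^{-1/3}$ on $\mathrm{MC}$ says nothing about groups of mass below $n^{-1/3}$.

**Remark 4.10.** The step from (a) to (b) is the argument of Jin et al. Our contribution is to prove (a), the only saturation that this step needs. Two parts of the proof differ from the closest work.

First, Huang et al. (2026) pay width times mass in every cell, which sums to about $n^{-1/3}$ in the worst case. Lemma 4.4 charges an $m$-patch in only $O(m\log n)$ cells.

Second, Noarov and Roth (2026) preserve correlations up to an additive error of order $n^{-1/2}$ when they fix their seeds. We must preserve loss differences up to order $1/n$. This can fail for unclipped tests, because a heavy context may supply a large quadratic term on average but none for the chosen seed. Clipping to the window length bounds each block's contribution and can only increase the test's gain.

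## 5 Optimality

The proofs of the two theorems in this section are in Appendix B.

**Theorem 5.1 (Lower bound at every resolution).** There is an absolute $c>0$ with the following property. Let $n,m\ge1$ and $k\ge2$. There are a finite domain and at most $k$ groups, with $f_0\equiv1/2$, such that every learner using $n$ samples has a distribution on which, with probability at least $1/40$,
$$\min\{\Delta_m(f),B_m(f)^2\}\ge c\min\Big\{1,\frac{\min\{m,n^{1/3},k\}+\log k}n\Big\}.$$

The next observation shows that the gap to learners with a fixed grid of about $n^{1/3}$ points does not come from their analysis.

**Proposition 5.2 (Fixed grids).** Suppose a learner predicts in a fixed set of $K$ points, and $\mathcal G$ contains the whole population. On some distribution, $\Delta_1(f)\ge1/(4K^2)$ and $B_2(f)\ge1/(2K)$ for every sample size.

*Proof.* Let $y$ be a constant at distance at least $1/(2K)$ from all $K$ points. For $\Delta_1$, take $d\equiv y$. For $B_2$, cut $[0,1]$ at $y$. ∎

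For $K\approx n^{1/3}$ these bounds are of order $n^{-2/3}$ and $n^{-1/3}$. With polynomially many groups, Theorem 4.8 gives $\tilde O(n^{-1})$ and $\tilde O(n^{-1/2})$.

**Theorem 5.3 (The cost of loss saturation).** Let $2\le k\le n$.

(a) Some learner using $2n$ samples outputs, on every distribution and with probability at least $1-2\delta$, a predictor with $\epsilon_{loss}=O(L^2(k/n)^{2/3})$.

(b) Suppose $k\ge\log_2n$. There are a finite domain and at most $k$ groups such that every learner using $n$ samples has a distribution on which $\epsilon_{loss}=\Omega((k/n)^{2/3})$ with probability at least $1/40$.

## 6 Conclusion

One efficiently learned deterministic predictor satisfies the inequality of Jin et al. on every distribution. The term that replaces their assumption is nearly minimax optimal at all resolutions at once. It is also polynomially smaller in $k$ than any worst-case bound that loss saturation can supply.

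The result has limitations. Algorithm 1 is not a single call to a tree solver. Some change of algorithm is unavoidable, since Jin et al. give a distribution on which theirs fails. Our running time is a large polynomial, and we report no experiments. For constant $\delta$ and $k\ge\min\{m,n^{1/3}\}$, the upper and lower bounds on $\Delta_m$ differ by a factor $O(\log^2n)$. We do not determine the rate for smaller $k$. The learner in Theorem 5.3(a) is not efficient.

## A Omitted Proofs in Section 4

### Proof of Lemma 4.1

Condition on the contexts of $S_0$. A block with $N_b>L$ is a single point $x$. By Hoeffding's inequality, its mean label is within $\sqrt{L/N_b}$ of $\mu(x)$ except with probability $2e^{-2L}$. When it is, $\mu(x)\in W(x)$. There are at most $n$ such blocks.

To bound the masses, generate the contexts by applying the quantile function of $P$ to independent uniform points of $(0,1)$. An interval of length $p$ contains a binomial number $N$ of these points, and $\mathbb Ee^{-N}\le e^{-np/2}$. By Markov's inequality, $np\le2N+2L$ except with probability $e^{-L}$. Take a union bound over the at most $n^2$ open intervals with endpoints in $\{0,1/n,\dots,1\}$.

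The preimage of a block $b$ is an interval of length $P(b)$ containing $N_b$ of the points. If $P(b)>2/n$, it contains one of the grid intervals, of length at least $P(b)-2/n$. So in all cases $nP(b)\le2N_b+2L+2\le 2N_b+4L$.

If $N_b\le L$, this gives $nP(b)\rho_b^2\le6L$. Otherwise $\rho_b^2\le\min\{1,36L/N_b\}$, so $nP(b)\rho_b^2\le72L+4L$. The total failure probability is at most $2ne^{-2L}+n^2e^{-L}\le\delta/5$. ∎

### Proof of Lemma 4.2

Fix a dyadic length $w$. In Step 3, one block causes at most two intervals of length $w$ to be bisected, and it does so only if $N_b\ge w^{-2}$. This gives at most $2nw^2$ bisections. In Step 4, each bisection at length $w$ uses $w^{-2}$ rounds of its own, which gives at most $nw^2$ more.

Both kinds require $w\ge n^{-1/2}$. Hence cells have length at least $2^{-h}$, and their endpoints lie in $\Gamma$.

There are only $1/w$ dyadic intervals of length $w$. The total number of bisections is therefore at most
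$$\sum_{w\ge n^{-1/3}}\frac1w+\sum_{w<n^{-1/3}}3nw^2\le2n^{1/3}+4n^{1/3}.$$
Each bisection creates two intervals and one endpoint. ∎

### Proof of Lemma 4.4

Write $J=[v,v']$, $w=|J|$ and $q=\Pr[V=v']$, and suppress $x$. Since $\mathbb EV=z$,
$$2\,\mathbb E[\bar a(V)(\mu-V)]=2a_t(z)(\mu-z)+D,\qquad D=2q(1-q)\,w\,(\bar a(v)-\bar a(v')).$$
In every case, $D\le2w\,\mathbb E|\bar a(V)|\le\frac14\mathbb E\bar a(V)^2+4w^2$.

Suppose $J$ is quiet. If $a(v)=a(v')$, then $D=0$. Otherwise $a(v)$ and $a(v')$ differ by at most $w$ and have magnitude at least $2w$, so they share a sign. If $\rho\le2w$, they are clipped to the same value and again $D=0$. If $\rho>2w$, the clipped values still differ by at most $w$ and have magnitude at least $2w$. Then $D\le w^2/2\le\frac14\mathbb E\bar a(V)^2$. ∎

### Proof of Lemma 4.5

Fix $S_0$ in the event of Lemma 4.1. Let $\mathbb E_t$ denote expectation given the first $t-1$ examples of $S_1$. For a test $a$, define
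$$\psi_a(x,v)=2\bar a(x,v)(\mu(x)-v)-\bar a(x,v)^2,$$
$$A(a)=\sum_{t=1}^n\mathbb E_{x,V}\,\psi_a(x,V_t(x)),\qquad Q(a)=\sum_{t=1}^n\mathbb E_{x,V}\,\bar a(x,V_t(x))^2,$$
where $x\sim P$ is a fresh context. We use three union bounds over the tests. Each costs $\sum_ae^{-\Lambda_a}=\delta/5$.

*Step 1: sampling.* The map $F_t(x,\cdot)$ is continuous. So one of three things holds at $z_t(x)$:

- $F_t=0$;
- $F_t\le0$ and $z_t(x)=\min W(x)$;
- $F_t>0$ and $z_t(x)=\max W(x)$.

Since $\mu(x)\in W(x)$, each gives $F_t(x,z_t(x))(\mu(x)-z_t(x))\le0$. Hence $\sum_a\omega_t(a)$ is a nonnegative supermartingale starting at $1$. Except with probability $\delta/5$, its final value is at most $5/\delta$. In that case
$$\sum_t\log(1+\xi_t(a)/8)\le\Lambda_a\quad\text{for all }a.\tag{2}$$

Write $\xi_t=\xi_t(a)$, so $|\xi_t|\le1$. For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Therefore
$$\prod_t\frac{\exp(\mathbb E_t\xi_t/8-\mathbb E_t\xi_t^2/32)}{1+\xi_t/8}$$
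has expectation at most $1$. It is at most $e^{\Lambda_a}$ except with probability $e^{-\Lambda_a}$. By Jensen's inequality, $\sum_t\mathbb E_t\xi_t^2\le Q(a)$. Taking logarithms and using (2),
$$2\sum_t\mathbb E_t\xi_t\le\tfrac12Q(a)+32\Lambda_a.\tag{3}$$

*Step 2: rounding.* Put $R_t=|J_t(x_t)|^2\,\mathbb I\{J_t(x_t)\text{ is critical for }a\}$. An interval $J$ receives at most $|J|^{-2}$ visits. With Lemma 4.2, this gives $\sum_tR_t\le\kappa(a)$ on every sample.

Since $e^{-u}\le1-u/2$ on $[0,1]$, the variable $\exp\sum_t(\mathbb E_tR_t/2-R_t)$ has expectation at most $1$. So $\sum_t\mathbb E_tR_t\le2\kappa(a)+2\Lambda_a$ except with probability $e^{-\Lambda_a}$.

Averaging Lemma 4.4 over $x$ and summing over $t$ gives
$$A(a)\le2\sum_t\mathbb E_t\xi_t-\tfrac34Q(a)+4\sum_t\mathbb E_tR_t.$$
Together with (3), this yields
$$A(a)+\tfrac14Q(a)\le40\Lambda_a+8\kappa(a).\tag{4}$$

*Step 3: seeds.* Condition also on $S_1$. For each block put
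$$X_b=n\int_b\psi_a(x,f(x))\,dP,\qquad Q_b=n\int_b\bar a(x,f(x))^2\,dP.$$
The pairs $(X_b,Q_b)$ are independent across blocks. Their means sum to $A(a)$ and $Q(a)$.

Both $f(x)$ and $\mu(x)$ lie in $W(x)$, so $|\psi_a(x,f(x))|\le3\rho_b|\bar a(x,f(x))|$ on $b$. Let $H=76L$. Lemma 4.1 and Cauchy–Schwarz give
$$|X_b|\le3H,\qquad X_b^2\le9\,nP(b)\rho_b^2\,Q_b\le9HQ_b.$$
Take $\lambda=1/(36H)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\lambda X_b}\le\exp\big(\lambda\,\mathbb E[X_b+Q_b/4]\big).$$
By independence, Markov's inequality and (4), except with probability $e^{-\Lambda_a}$,
$$\sum_bX_b\le(40+36H)\Lambda_a+8\kappa(a).$$

*Step 4: removing the clipping.* Let $r=\mu(x)-f(x)$, so $|r|\le\rho(x)$. Clipping $a$ to $[-\rho(x),\rho(x)]$ cannot increase $|a-r|$. Hence it cannot decrease $2ar-a^2=r^2-(a-r)^2$. Therefore
$$n\big(\ell(f)-\ell(f+a(\cdot,f))\big)=n\,\mathbb E[2a(x,f)r-a(x,f)^2]\le\sum_bX_b.$$
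Lemma 4.1, inequality (2) and the three union bounds each fail with probability at most $\delta/5$. ∎

### Proof of Lemma 4.7

*Prior mass.* There are at most $4|\Gamma|^2$ states, and $(1-1/|\Gamma|)^{|\Gamma|-1}\ge1/e$. So a test with fewer than $m$ switches has
$$\pi(a)\ge(4ek)^{-1}(4|\Gamma|^3)^{-m}.$$
Since $|\Gamma|\le2\sqrt n+1$, this gives the bound on $\Lambda_a$.

*Critical intervals.* Fix one of the $h+1$ lengths $w$. Fewer than $m$ dyadic intervals of this length contain a switch. If $\sigma=0$, all the others are quiet. If $\sigma=1$, the test changes by exactly $w$ across each of the others. Such an interval is quiet unless an endpoint is at distance less than $2w$ from a value of $c_0$ or $c_1$. There are at most $2m$ such values, and each affects at most five intervals. Hence $\kappa(a)\le11m(h+1)$.

*Running time.* Fix $t$, $g$ and $\sigma$. Up to a common constant, the weight $\omega_t$ of a state sequence is a product of prior transition probabilities and update factors. Each factor depends only on the states at the two ends of one dyadic interval. Let $\phi_J(s,s')$ be the product of the factors attached to $J$.

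Set $Z_J=\phi_J$ when $|J|=2^{-h}$. For longer $J$, with left half $J'$ and right half $J''$, set
$$Z_J(s,s')=\phi_J(s,s')\sum_{s''}Z_{J'}(s,s'')\,Z_{J''}(s'',s').$$
Then $\sum_{s,s'}Z_{[0,1]}(s,s')$ is the total weight, up to that known constant. Restricting the sums gives the total weight of the sequences with a prescribed state at a prescribed $v\in\Gamma$.

The value $\bar a(x,v)$ depends on the sequence only through that state. So $\sum_a\omega_t(a)\bar a(x,v)$ is computable in polynomial time. The function $F_t(x,\cdot)$ interpolates these sums linearly between cell endpoints, which yields $z_t(x)$. Storing the run and the seeds lets us evaluate $f$ in the same way. ∎

## B Omitted Proofs in Section 5

The lower bounds use Assouad's method. Perturbed staircases were used for multicalibration by Collina et al. (2026a), and orthogonal systems of groups by Collina et al. (2026b).

**Lemma B.1.** Let $x$ be uniform on $M$ points, and put $\gamma=\frac1{400}\sqrt{M/n}$. Let $\beta$ be a function with $\beta(x)\pm\gamma\in[1/4,3/4]$. For $\theta\in\{\pm1\}^M$, let $y$ be Bernoulli with mean $\mu(x)=\beta(x)+\gamma\theta_x$. For every learner using $n$ samples there is a $\theta$ for which, with probability at least $1/40$,
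$$\mathbb E_x(f-\mu)^2\ge0.9\gamma^2\qquad\text{and}\qquad\mathbb E_x\min\{|f-\mu|,2\gamma\}\ge0.45\gamma.$$

*Proof.* Draw $\theta$ uniformly. Two sample laws that differ in one coordinate of $\theta$ have KL divergence at most $\frac nM\cdot\frac{16}3(2\gamma)^2$. By Pinsker's inequality, their total variation distance is below $0.01$.

Let $\tau_x$ be $(f(x)-\beta(x))/\gamma$ clipped to $[-1,1]$. Since $(\tau-1)^2+(\tau+1)^2\ge2$, we get $\mathbb E(\tau_x-\theta_x)^2\ge0.99$ for each $x$.

Thus $Y=\mathbb E_x(\tau_x-\theta_x)^2$ lies in $[0,4]$ and has mean at least $0.99$. It follows that $\Pr[Y\ge0.9]\ge0.09/3.1>1/40$, and this holds for some fixed $\theta$. Both claims now follow from
$$\min\{|f(x)-\mu(x)|,2\gamma\}\ge\gamma|\tau_x-\theta_x|\ge\gamma(\tau_x-\theta_x)^2/2.\qquad∎$$

For a power of two $r$, write $\beta_i=\frac14+\frac{2i+1}{4r}$ for $0\le i<r$. Consecutive values differ by $1/(2r)$.

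### Proof of Theorem 5.1

We give two constructions and use whichever yields the larger bound. In each, we work on the event of Lemma B.1.

*The resolution term.* Let $r$ be the largest power of two with $r\le\min\{m,n^{1/3},k/2\}$. Use the domain $\{0,\dots,r-1\}$ with $\beta(i)=\beta_i$. Then $\gamma\le1/(400r)$, so the means $\mu(i)$ are at least $8\gamma$ apart. Let $(\chi_{ji})$ be an $r\times r$ Hadamard matrix. The groups are the $2r$ sets $\{i:\chi_{ji}=1\}$ and $\{i:\chi_{ji}=-1\}$.

Let $S$ be a level set of $f$, with value $v$. Orthogonality of the columns gives
$$\frac1r\sum_j\Big|\sum_{i\in S}\chi_{ji}(\mu(i)-v)\Big|\ \ge\ \max_{i\in S}|\mu(i)-v|.$$
If $|S|\ge2$, the maximum is at least $4\gamma(|S|-1)\ge2\gamma|S|$. So for every $S$ it is at least $\sum_{i\in S}\min\{|\mu(i)-v|,2\gamma\}$. Summing over level sets and dividing by $r$,
$$2\,\mathrm{MC}(f)\ge\mathbb E_x\min\{|f-\mu|,2\gamma\}\ge0.45\gamma.$$

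The predictor has at most $r\le m$ values. Hence $B_m(f)=\mathrm{MC}(f)$, and some $m$-discretization has $d\circ f=f$. Both $B_m(f)^2$ and $\Delta_m(f)$ are therefore $\Omega(r/n)$.

*The group term.* Use $M=\min\{\lfloor\log_2k\rfloor,n\}$ points and $\beta\equiv1/2$, with all subsets as groups. The sets $\{f<\mu\}$ and $\{f>\mu\}$ are groups, so $B_m(f)\ge\frac12\mathbb E|f-\mu|\ge0.2\gamma$.

For $d\equiv1/2$, the group on which $\theta$ takes its more common sign gives $\mathrm{MC}(d\circ f)\ge\gamma/2$. Also $\epsilon_{round}(d)=\gamma^2-\mathbb E(f-\mu)^2\le0.1\gamma^2$. Hence $\Delta_m(f)\ge0.15\gamma^2$. Both $B_m(f)^2$ and $\Delta_m(f)$ are therefore $\Omega(M/n)$. ∎

### Proof of Theorem 5.3

**(a)** Let $\mathcal U$ be the finite class obtained from affine functions of $g_1,\dots,g_k$ by clipping to $[0,1]$ and rounding down to a multiple of $1/n$. On $2n$ contexts, a member of $\mathcal U$ is determined by $2n^2$ comparisons of an affine function with a threshold. These are labelings by homogeneous halfspaces in $\mathbb R^{k+2}$. By Sauer's lemma, $\mathcal U$ has at most $(2n^2+1)^{k+2}$ restrictions to any $2n$ contexts. Let $\mathcal U_0$ contain one representative of each restriction to $S_0$.

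We use the $\varepsilon$-net theorem (Blumer et al., 1989). Suppose a class of sets has at most $N$ traces on any $2n$ points, and $n\eta\ge8$. Then $n$ samples hit every member of probability greater than $\eta$, except with probability at most $2N2^{-\eta n/2}$.

Apply this to the sets $\{u\ne u'\}$ with $u,u'\in\mathcal U$. With probability at least $1-\delta$, every $u\in\mathcal U$ differs from its representative on a set of mass at most $\eta=O(kL/n)$.

Let $m=\lceil(n/k)^{1/3}\rceil$, and let $d$ round to the midpoints of $m$ equal intervals $I_j$. Run Algorithm 1 with the following prior. The test $v-d(v)$ gets mass $1/2$. The other half is uniform over tuples $(u_1,\dots,u_m)\in\mathcal U_0^m$, each giving the test that equals $u_j(x)-v$ for $v\in I_j$. The learner outputs $d\circ f$.

Since $mk\ge n^{1/3}$, Lemma 4.5 bounds the gain of every test by $\zeta=O(L^2mk/n)$.

Take any $u$ that is affine in the groups on each level set of $d\circ f$. Clipping does not raise its loss, and rounding down raises it by at most $2/n$. Passing to the $m$ representatives raises it by at most $m\eta$. Thus
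$$\ell(f)\le\ell(u)+\zeta+2/n+m\eta.$$

Next, $\ell(d\circ f)+\ell(2f-d\circ f)=2\ell(f)+2\,\mathbb E(f-d\circ f)^2$. The test $v-d(v)$ gives $\ell(f)-\ell(2f-d\circ f)\le\zeta$. Hence
$$\ell(d\circ f)\le\ell(f)+\zeta+1/(2m^2).$$
Combining the two displays, $\epsilon_{loss}(d\circ f)=O(L^2mk/n+m^{-2})=O(L^2(k/n)^{2/3})$.

**(b)** Let $s=\lfloor k/2\rfloor$, and let $r$ be the largest power of two with $r^3s\le n$. Use the domain $\{0,\dots,r-1\}\times[s]$ with $\beta(i,j)=\beta_i$ and $f_0\equiv1/2$. The groups are the binary digits of $i$ and the $s$ indicators of the values of $j$. There are $\log_2r+s\le k$ of them.

Apply Lemma B.1 with $M=rs$. Then $\gamma\le1/(400r)$ and $\gamma^2=\Omega((k/n)^{2/3})$.

For each value $v$ of $f$, let $i(v)$ index a $\beta_i$ nearest to $v$. On the level set $\{f=v\}$ define
$$u(i,j)=\beta_i+\gamma\,\theta_{i(v),j}.$$
This is affine in the groups, because $\beta_i$ is affine in the digits of $i$.

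At points of the level set with $i=i(v)$, we have $u=\mu$. At its other points, $|f-\mu|\ge1/(4r)-\gamma\ge4\gamma$, while $|u-\mu|\le2\gamma$. So $(u-\mu)^2\le\frac14(f-\mu)^2$ everywhere. On the event of Lemma B.1,
$$\epsilon_{loss}(f)\ge\ell(f)-\ell(u)\ge\tfrac34\,\mathbb E(f-\mu)^2=\Omega\big((k/n)^{2/3}\big).\qquad∎$$
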